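\documentclass[11pt]{article}

\usepackage{sectsty}
\usepackage{titlesec}
\allsectionsfont{\centering \normalfont\scshape \large}
\titlelabel{\thetitle.\quad}
\usepackage{enumerate,amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{question}{Question}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Ot}{\widetilde{O}}

\title{\Large{\textbf{The number of double directed colored quotients of a cycle and the moments of order $N^{3/2}$ of the squared unimodular random matrix}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-th moment of the squared unimodular random matrix of dimension $N$ is a sum over the partitions of a cycle of length $2k$ whose quotient is a double directed colored graph. We show that the number of these partitions is asymptotic to $C_*\,k!\,k^{-4/3}\exp(\alpha k^{2/3}+\alpha' k^{1/3})$, with explicit constants. For a uniformly chosen one, the number of blocks has order $k^{2/3}$ and obeys a Gaussian local limit theorem, and the block sizes have a limit law built from a truncated Gaussian density. The proof goes through a formula for the $k$-th moment that is exact up to a factor $1+o(1)$ when $k/N^{3/2}$ stays in a compact subset of $(0,\infty)$.
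\end{abstract}

\section{Introduction}

Let $U=U_N$ be the $N\times N$ matrix with independent entries uniformly distributed on the unit circle $\mathbb T$, and let $\rho_N:=N^{-2}UU^*$ be the squared unimodular random matrix. We write its moments as
$$Q_k(N):=\E[\Tr(UU^*)^k]=N^{2k+1}\,\E[\mathrm{tr}(\rho_N^k)].$$
Call a word $(i_1,j_1,\dots,i_k,j_k)\in[N]^{2k}$ \emph{balanced} if, with $i_{k+1}=i_1$, each pair $(i,j)$ occurs as often among the $(i_t,j_t)$ as among the $(i_{t+1},j_t)$. Expanding the trace shows that $Q_k(N)$ is the number of balanced words. Being balanced depends only on the kernel of the word, that is, on the partition of the $2k$ positions according to their letters. We call the kernels of balanced words \emph{admissible}. In the language of Garza Vargas \cite{GV}, they are the partitions of the alternately colored $2k$-cycle whose quotient is a double directed colored graph. If $\F(2k,j)$ of them have $j$ blocks, then the formula of \cite{GV} reads
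\begin{equation}\label{GV}
Q_k(N)=\sum_{j=1}^{k+1}\F(2k,j)\,N(N-1)\cdots(N-j+1).
\end{equation}

The numbers $\F(2k,j)$ were tabulated in \cite{GV} for $k\le 11$, and they disprove a formula for $Q_k(N)$ proposed by Lakshminarayan, Pucha\l a and \.Zyczkowski \cite{LPZ}. The discrepancy was attributed there to rare partitions with an intermediate number of blocks and no visible structure. This suggests the following question.

\begin{question}
How large is $T_k:=\sum_j\F(2k,j)$, and what does a typical admissible partition look like?
\end{question}

We answer it in Section 4. Theorem \ref{count} gives
$$T_k\sim C_*\,k!\,k^{-4/3}\exp\big(\alpha k^{2/3}+\alpha'k^{1/3}\big),\qquad \alpha\approx 2.408,\quad \alpha'\approx0.198,\quad C_*\approx0.116 .$$
It also shows that the number of blocks is about $1.242\,k^{2/3}$, with Gaussian fluctuations of order $k^{1/3}$. Theorem \ref{shape} gives the limit law of the block sizes. The formula of \cite{LPZ} turns out to count only a superexponentially small fraction of the admissible partitions.

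The main work is an asymptotic formula for $Q_k(N)$ when $k$ has order $N^{3/2}$ (Theorem \ref{moments}). At this scale the moment is carried by matrices whose top eigenvector is neither Gaussian nor flat. Its squared entries follow a truncated Gaussian law, and the same law governs the blocks.

The moment method for sample covariance matrices with non-Gaussian entries was taken to order $k\asymp N^{2/3}$ by Soshnikov \cite{So} and by Feldheim and Sodin \cite{FS}. The large deviation principles for the largest eigenvalue in \cite{GH,AGH,CDG} correspond to $k\asymp N$ and concern the leading exponential order. We borrow from Guionnet and Husson \cite{GH} the idea of tilting the matrix by a spherical integral. Truncated Gaussian laws arise in Chatterjee's study \cite{Ch} of the intersection of a simplex and a sphere, for the same reason as here. We are not aware of earlier asymptotics for $T_k$, or for moments of order $N^{3/2}$ of this ensemble.

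\section{The spherical average method}

In this section and the next, $N\to\infty$ and
$$k=cN^{3/2},\qquad \kappa:=c^2/4,$$
where $c$ stays in a compact subset of $(0,\infty)$. All estimates are uniform in $c$. When proving them we may pass to a subsequence along which $c$ converges. The letters $C$ and $\delta$ denote positive constants that may change from line to line, and $\Ot(\cdot)$ hides powers of $\log N$.

We will first replace the trace by a more convenient symmetric function. Let $h_k(A)$ be the complete homogeneous symmetric polynomial of degree $k$ in the eigenvalues of $A$, and put $H_k:=\E[h_k(UU^*)]$. Let $u,v$ be uniform unit vectors of $\mathbb C^N$, independent of each other and of $U$. Set
$$x_i:=N|u_i|^2,\qquad y_j:=N|v_j|^2,\qquad p_{ij}:=x_iy_j/N^2 .$$
Then $x$ and $y$ are uniform on $\Delta:=\{x\in[0,\infty)^N:\sum x_i=N\}$. The Dirichlet integral gives $\E(u^*Au)^k=h_k(A)/\binom{N+k-1}{k}$ for Hermitian $A$. Applying this to $v$ and then to $u$, we get
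\begin{equation}\label{sphere}
h_k(UU^*)=\binom{N+k-1}{k}^2\,\E_{u,v}|u^*Uv|^{2k}.
\end{equation}

Let $I(s):=\sum_{n\ge0}s^n/n!^2$. Averaging over $U$ instead yields
\begin{equation}\label{W}
W(x,y):=\frac{\E_U|u^*Uv|^{2k}}{k!}=k!\sum_m\prod_{i,j}\frac{p_{ij}^{m_{ij}}}{m_{ij}!^2}=k!\,[z^k]\prod_{i,j}I(zp_{ij}),
\end{equation}
where $m$ runs over the $N\times N$ matrices of nonnegative integers with sum $k$. Each term is at most the corresponding multinomial probability, so $W\le1$. If $r_i$ and $r_j'$ denote the row and column sums of $m$, then
\begin{equation}\label{H}
H_k=\frac{(N+k-1)!^2}{k!\,(N-1)!^2}\,\E W=\sum_m\frac{\prod_i r_i!\prod_j r_j'!}{\prod_{i,j}m_{ij}!^2}.
\end{equation}

The product formula for the Bessel function $I_0(2\sqrt s)=I(s)$ reads $I(s)=\prod_l(1+a_ls)$, with $a_l>0$ and $\sum a_l=1$. Put
$$g(s):=s-\log I(s)=\frac{s^2}4-\frac{s^3}9+\frac{11s^4}{192}+O(s^5),\qquad G(x,y):=\sum_{i,j}g(kp_{ij}).$$
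On $[0,\infty)$ the derivative $g'(s)=\sum_l a_l^2s/(1+a_ls)$ is increasing and concave, vanishes at $0$, and is less than $1$. Hence $g(s)/s$ is increasing and $sg'(s)\le2g(s)$. Evaluating the product in \eqref{W} at $z=k$ gives
\begin{equation}\label{WG}
W\le k!\,k^{-k}e^{k-G}\le3\sqrt k\,e^{-G}.
\end{equation}

Let $K:=\log^2N$, and let $\mathcal B$ be the event that all the $x_i$ and $y_j$ are at most $K$. The next proof starts from the Schur concavity that the product formula provides, a device familiar from Khinchin inequalities \cite{HNT}.

\begin{lemma}\label{trunc}
If $F=W$ or $F=e^{-G}$, then $\E[F;\mathcal B]\sim\E F$.
\end{lemma}

\begin{proof}
Moving two coordinates of $x$ closer together, with their sum fixed, increases their product. By the product formula this decreases no coefficient of $\prod I(zp_{ij})$, so it does not decrease $F$.

Let $\PP_F$ be the law of $(x,y)$ reweighted by $F$, and let $r=\lfloor K/20\rfloor$. For $S\subset\{2,\dots,N\}$ of size $r$, let $E_S$ be the event that $x_1>K$ and $x_i<2$ for all $i\in S$. Given $t\in\{0,2,\dots,16\}^S$, transfer the amount $t_i$ from $x_1$ to $x_i$ for each $i\in S$. This map preserves volume. It does not decrease $F$ on $E_S$, because $x_1$ stays above $K/5>18$. The $9^r$ images of $E_S$ are disjoint, so $\PP_F(E_S)\le9^{-r}$.

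Every $x\in\Delta$ has at least $N/2$ coordinates below $2$. So a point with $x_1>K$ lies in at least $3^{-r}\binom Nr$ of the events $E_S$. It follows that $\PP_F(x_1>K)\le3^{-r}$, and by symmetry $\PP_F(\mathcal B^c)\le2N3^{-r}\to0$.
\end{proof}

Write $X_r:=\frac1N\sum x_i^r$, $Y_r:=\frac1N\sum y_j^r$ and $A_r:=X_rY_r$.

\begin{lemma}\label{expand}
Uniformly on $\mathcal B$ we have $G=N\kappa A_2+\Ot(\sqrt N)$ and
$$\log W=-N\kappa A_2+\sqrt N\,c^3\Big(\frac{A_3}9-\frac{A_2^2}8\Big)+c^4\Big(\frac{A_2A_3}6-\frac{5A_2^3}{48}-\frac{11A_4}{192}\Big)+o(1).$$
\end{lemma}

\begin{proof}
Let $\varepsilon=k/N^2=c/\sqrt N$, so that $kp_{ij}=\varepsilon x_iy_j=\Ot(N^{-1/2})$. The function $R(\zeta):=\sum g(\zeta kp_{ij})$ is analytic for $|\zeta|\le3$, and there
$$R(\zeta)=k\Big(\frac{\varepsilon A_2\zeta^2}4-\frac{\varepsilon^2A_3\zeta^3}9+\frac{11\varepsilon^3A_4\zeta^4}{192}\Big)+\Ot(N^{-1/2}).$$
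Taking $\zeta=1$ gives the first claim.

Put $\zeta_0=1+\varepsilon A_2/2$. Cauchy's formula gives
$$W=\frac{k!}{k^k}\int_{-\pi}^{\pi}e^{\chi(t)}\frac{dt}{2\pi},\qquad \chi(t)=k\zeta_0e^{it}-k(\log\zeta_0+it)-R(\zeta_0e^{it}).$$
The real number $b=k(\zeta_0-1)-\zeta_0R'(\zeta_0)$ is $\Ot(\sqrt N)=o(\sqrt k)$, and
$$\chi(t)-\chi(0)=k\zeta_0(e^{it}-1-it)+ibt+\Ot(Nt^2).$$
The real part is at most $-kt^2/10$ for large $N$. After rescaling $t$ by $\sqrt k$, dominated convergence shows that the integral is $(1+o(1))e^{\chi(0)}/\sqrt{2\pi k}$. Hence
$$\log W=k(\zeta_0-1-\log\zeta_0)-R(\zeta_0)+o(1).$$
Now expand to third order in $\varepsilon$, using $k\varepsilon=c^2N$, $k\varepsilon^2=c^3\sqrt N$ and $k\varepsilon^3=c^4$.
\end{proof}

\section{The formula}

The term $N\kappa X_2Y_2$ in Lemma \ref{expand} favors flat vectors, and it has the same order as the entropy of $x$ and $y$. We now describe the density that balances the two effects.

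\subsection{The profile}

\begin{lemma}\label{profile}
For each $c>0$ there is a unique probability density on $[0,\infty)$ of the form
$$f_c(x)=f_c(0)\,e^{\sigma x-\theta x^2},\qquad\theta>0,$$
whose moments $\mu_r$ satisfy $\mu_1=1$ and $\theta=\kappa\mu_2$. It depends smoothly on $c$, and
$$1<\mu_2<2,\qquad 1+\sigma=2\theta\mu_2,\qquad f_c(0)<1,\qquad \tfrac{d}{dc}f_c(0)<0 .$$
It tends to $e^{-x}$ as $c\to0$ and concentrates at $1$ as $c\to\infty$. Moreover,
$$\Psi(c):=2\log f_c(0)+3\theta\mu_2\quad\text{satisfies}\quad\Psi'(c)=c\mu_2^2/2 .$$
\end{lemma}

\begin{proof}
For fixed $\theta>0$, the mean increases from $0$ to $\infty$ with $\sigma$, with positive derivative. So exactly one density $f$ has mean one, and it is smooth in $\theta$. As $\theta\to0$ we have $\sigma\to-1$ and $\mu_2\to2$. Integrating $(xf)'$ and $f'$ gives
$$1+\sigma=2\theta\mu_2,\qquad f(0)=1-2\theta(\mu_2-1).$$
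In particular $f(0)<1$ and $\mu_2-1<1/(2\theta)$.

Denote $d/d\theta$ by a dot. Since the mass and the mean of $f$ are constant, $\dot f=-Pf$, where $P$ is the monic orthogonal polynomial of degree two for $f$. Thus $\dot\mu_2=-\int P^2f<0$. Both zeros of $P$ are positive, so $\dot f(0)<0$. It follows that $\mu_2<2$, and that $\theta\mapsto\kappa=\theta/\mu_2$ is an increasing diffeomorphism of $(0,\infty)$.

Finally, $\int\dot f=0$ gives $\dot f(0)/f(0)=\mu_2-\dot\sigma=-\mu_2-2\theta\dot\mu_2$. Hence $\dot\Psi=\mu_2-\theta\dot\mu_2=\mu_2^2\dot\kappa$.
\end{proof}

The remaining constants are expressions in the moments of $f=f_c$. Define a matrix $\Sigma$ and a vector $w$, both indexed by $\{2,3\}$, by
$$\Sigma_{rs}:=\mu_{r+s}-\mu_r\mu_s-\frac{(\mu_{r+1}-\mu_r)(\mu_{s+1}-\mu_s)}{\mu_2-1},\qquad (w_2,w_3):=\Big(-\frac{\mu_2^3}4,\frac{\mu_3}9\Big),$$
and put
\begin{align*}
\Xi(c)&:=c^3\Big(\frac{\mu_3^2}9-\frac{\mu_2^4}8\Big),\\
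\Gamma(c)&:=c^4\Big(\frac{\mu_2^2\mu_3^2}6-\frac{5\mu_2^6}{48}-\frac{11\mu_4^2}{192}\Big)+c^6\Big(w^T\Sigma w-\frac{\kappa(\Sigma w)_2^2}{1+\kappa\Sigma_{22}}\Big),\\
\Omega_0(c)&:=\frac{e^{\Gamma(c)}}{(\mu_2-1)\sqrt{1-\kappa^2\Sigma_{22}^2}},\qquad
\Omega(c):=\Omega_0(c)\exp\Big(1+\frac2{3c^2}-\frac{\mu_2^2}2\Big).
\end{align*}
We will see below that $\kappa\Sigma_{22}<1$.

\subsection{The average over the simplices}

Let $\mathbf P$, with expectation $\mathbf E$, be the law under which $x$ and $y$ are independent, each with density proportional to $e^{-\theta\sum x_i^2}$ on $\Delta$. Equivalently, each is a sample of size $N$ from $f$, conditioned to have sum $N$. Put $\xi_r:=\sqrt N(X_r-\mu_r)$ and $\eta_r:=\sqrt N(Y_r-\mu_r)$. Fix a bounded Lipschitz function $\psi$ on $[0,\infty)^2$, and for fixed $\epsilon>0$ let
$$\mathcal A_\epsilon:=\Big\{(x,y):\Big|\frac1N\sum_i\psi(x_i,y_i)-\iint\psi(s,t)f(s)f(t)\,ds\,dt\Big|>\epsilon\Big\}.$$

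\begin{lemma}\label{ref}
The following hold.
\begin{enumerate}[(a)]
\item $\E e^{-\theta NX_2}\sim(\mu_2-1)^{-1/2}\big(f(0)e^{2\theta\mu_2}\big)^{-N}$.
\item Under $\mathbf P$, the vector $(\xi_2,\xi_3)$ is asymptotically centered Gaussian with covariance $\Sigma$.
\item $\mathbf P(\mathcal B)\to1$ and $\mathbf P(\mathcal A_\epsilon)\le Ce^{-\delta N}$.
\item $\mathbf E[e^{t\xi_r};\mathcal B]\le Ce^{Ct^2}$ for $r=2,3,4$ and $|t|\le\sqrt N/K^4$.
\item $\mathbf Ee^{-q\kappa\xi_2\eta_2}\le C$ for some constant $q>1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a) and (b) we use the classical Fourier argument for conditioned sums (see \cite{Ho}). For $t=(t_2,t_3)$ let
$$\phi(\tau,t)=\int e^{i\tau(x-1)+it_2(x^2-\mu_2)+it_3(x^3-\mu_3)}f(x)\,dx .$$
Fourier inversion gives
$$f^{*N}(N)\,\mathbf Ee^{it_2\xi_2+it_3\xi_3}=\frac1{2\pi}\int\phi(\tau,t/\sqrt N)^Nd\tau .$$
Fix $t$. Outside any neighborhood of $\tau=0$, the modulus $|\phi(\tau,t/\sqrt N)|$ is bounded away from $1$ for large $N$, while $\int|\phi|^2d\tau=2\pi\int f^2$. That range therefore contributes an exponentially small amount. Taylor expansion near $\tau=0$ now gives (b), together with $f^{*N}(N)\sim(2\pi N(\mu_2-1))^{-1/2}$. The same estimates give $\sup f^{*n}\le C/\sqrt n$. Part (a) follows from Stirling's formula and
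$$f^{*N}(N)=\frac{N^{N}}{N!}f(0)^Ne^{\sigma N}\,\E e^{-\theta NX_2}.$$

By these bounds, any set of at most $\lceil N/2\rceil$ coordinates of $x$ has joint density at most $C\prod f(x_i)$ under $\mathbf P$. Split $[N]$ into two halves. Then (c) follows from the Gaussian tail of $f$ and Hoeffding's inequality. Part (d) follows from the Cauchy--Schwarz inequality and the bound
$$\int_0^Ke^{\tau(x^r-\mu_r)}f(x)\,dx\le1+C\tau^2\qquad(|\tau|\le2/K^4).$$

For (e), put $\nu=\mu_2-1$, $a=\sqrt{X_2-1}-\sqrt\nu$ and $b=\sqrt{Y_2-1}-\sqrt\nu$. Then
$$2\nu(a^2+b^2)+(X_2-\mu_2)(Y_2-\mu_2)=\nu(a+b)^2+\big(\sqrt\nu(a+b)+ab\big)^2\ge0 .$$
Therefore
\begin{equation}\label{decouple}
-\kappa\xi_2\eta_2\le\frac{2\nu}{\mu_2}\,\theta N(a^2+b^2),
\end{equation}
and $2\nu/\mu_2<1$ because $\mu_2<2$. The law of $x$ is a Gaussian measure of variance $1/(2\theta)$ on a hyperplane, conditioned on a convex set. By Caffarelli's theorem \cite{Ca}, such a law is the image of the unconditioned Gaussian under a $1$-Lipschitz map. The function $\sqrt N\,a=\|x-(1,\dots,1)\|-\sqrt{N\nu}$ is $1$-Lipschitz. So it deviates from its median by more than $t$ with probability at most $2e^{-\theta t^2}$. The median is bounded by (b). Since $a$ and $b$ are independent, \eqref{decouple} gives (e).
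\end{proof}

As $\theta=\kappa\mu_2$, we have $N\kappa A_2=\theta N(X_2+Y_2-\mu_2)+\kappa\xi_2\eta_2$. So by (a), for every function $F\ge0$,
\begin{equation}\label{change}
\E\big[Fe^{-N\kappa A_2}\big]=(1+o(1))\frac{e^{-N\Psi(c)}}{\mu_2-1}\,\mathbf E\big[Fe^{-\kappa\xi_2\eta_2}\big],
\end{equation}
where the $o(1)$ does not depend on $F$.

\begin{lemma}\label{average}
We have $\E W\sim\Omega_0(c)\,e^{-N\Psi(c)+\sqrt N\,\Xi(c)}$ and $\E e^{-G}=e^{-N\Psi(c)+\Ot(\sqrt N)}$.
\end{lemma}

\begin{proof}
By Lemma \ref{trunc} we may restrict to $\mathcal B$. There, $W$ and $e^{-G}$ both equal $e^{-N\kappa A_2+\Ot(\sqrt N)}$. So the second claim follows from the first.

Let $\mathcal B'\subset\mathcal B$ be the event on which also $|\xi_r|,|\eta_r|\le N^{0.3}$ for $r=2,3,4$. By Lemma \ref{ref}(d), $\mathbf P(\mathcal B\setminus\mathcal B')\le Ce^{-\delta N^{0.6}}$. Together with \eqref{change}, part (e) and H\"older's inequality, this makes the contribution of $\mathcal B\setminus\mathcal B'$ negligible.

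Write $\xi=(\xi_2,\xi_3)$ and $\eta=(\eta_2,\eta_3)$. On $\mathcal B'$ we have $A_r=\mu_r^2+o(1)$ uniformly, so the $c^4$ term of Lemma \ref{expand} produces the $c^4$ term of $\Gamma$. The $c^3$ term equals
$$\sqrt N\,\Xi(c)+c^3w\cdot(\xi+\eta)+o(|\xi|+|\eta|).$$
By \eqref{change}, it remains to find the limit of
$$\mathbf E\big[\exp\big(-\kappa\xi_2\eta_2+c^3w\cdot(\xi+\eta)+o(|\xi|+|\eta|)\big);\mathcal B'\big].$$
By (d), (e) and H\"older's inequality, the integrand is bounded in $L^{q'}$ for some $q'>1$. Also $\mathbf P(\mathcal B')\to1$. So the limit is the same expectation for independent $N(0,\Sigma)$ vectors, without the error term, and this expectation is finite.

For such vectors, $\zeta^\pm=(\xi\pm\eta)/\sqrt2$ are again independent with law $N(0,\Sigma)$. The exponent is
$$\tfrac\kappa2(\zeta_2^-)^2-\tfrac\kappa2(\zeta_2^+)^2+\sqrt2\,c^3w\cdot\zeta^+ .$$
Finiteness forces $\kappa\Sigma_{22}<1$. The two Gaussian integrals give $(1-\kappa^2\Sigma_{22}^2)^{-1/2}$ times the exponential of the $c^6$ term of $\Gamma$.
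\end{proof}

For the limit laws we need an exponential bound, which Lemma \ref{trunc} is too weak to give.

\begin{lemma}\label{ld}
For each $\epsilon>0$ there is $\delta>0$ such that $\E[W;\mathcal A_\epsilon]\le e^{-\delta N}\E W$ for large $N$.
\end{lemma}

\begin{proof}
By \eqref{WG} and Lemma \ref{average}, it is enough to show that $\E[e^{-G};\mathcal A_\epsilon]\le e^{-N\Psi(c)-\delta N}$. Let $\hat X=\frac1N\sum x_i\min(x_i,K)$, and define $\hat Y$ likewise. Both are at least $1$, since $x\min(x,K)\ge2x-1$. As $g(s)/s$ is increasing,
$$G\ge(1-o(1))N\kappa\hat X\hat Y$$
on all of $\Delta^2$. We may therefore restrict to $\hat X,\hat Y\le C$, for a large constant $C$.

Let $n_i=\lfloor x_i\rfloor$ if $x_i>K$, and $n_i=0$ otherwise. Then $t:=\sum n_i\le CN/K$. The point with coordinates $x_i'=x_i-n_i+t/N$ lies in $\Delta$ and satisfies
$$\sum|x_i-x_i'|=o(N),\qquad X_2(x')\le\hat X+o(1).$$
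There are $e^{o(N)}$ possible vectors $(n_i)$, and for each of them $x\mapsto x'$ is a translation. Treating $y$ in the same way, we bound the restricted expectation by $e^{o(N)}\E[e^{-N\kappa A_2};\mathcal A_{\epsilon/2}]$. Now apply \eqref{change}, H\"older's inequality and Lemma \ref{ref}(c),(e).
\end{proof}

\subsection{The return to the trace}

Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $UU^*$, and let $\hat u$ be a unit eigenvector for $\lambda_1$. Let $\PP_k$ be the law of $(U,u,v)$ reweighted by $|u^*Uv|^{2k}$. By \eqref{sphere} and \eqref{W}, this reweights $U$ by $h_k(UU^*)$ and $(x,y)$ by $W$.

\begin{lemma}\label{spike}
Outside an event of $\PP_k$-probability at most $e^{-N^{0.6}}$, we have
\begin{equation}\label{spectrum}
\lambda_1=k+O(N^{13/12}),\qquad\lambda_2=O(N),\qquad\sum_{i\ge2}\lambda_i^2=2N^3+O(N^{11/4}),
\end{equation}
and $\|\hat u-uu^*\hat u\|=O(N^{-1/4})$.
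\end{lemma}

\begin{proof}
Put $S=u^*Uv$. Let $\PP'$ be the law of $(U,u,v)$ reweighted by $e^{2\sqrt k\,\mathrm{Re}\,S}$. The mean of this weight given $(u,v)$ is $e^{k-G}$. We have $|S|^{2k}\le k!^2k^{-k}I(k|S|^2)$, and $I(k|S|^2)$ is the average of $e^{2\sqrt k\,\mathrm{Re}(\omega S)}$ over $\omega\in\mathbb T$. Absorbing $\omega$ into $v$, we find for every event $\mathcal E$ depending only on $(U,u)$ that
$$\PP_k(\mathcal E)\le\frac{3\sqrt k\,\E e^{-G}}{\E W}\,\PP'(\mathcal E)=e^{\Ot(\sqrt N)}\,\PP'(\mathcal E).$$
So we may work under $\PP'$ and discard events of probability at most $Ce^{-\delta N^{2/3}}$.

Under $\PP'$ the pair $(u,v)$ has density $e^{-G}/\E e^{-G}$. By Lemma \ref{average} we may thus condition on a pair with $G\le CN$. The entries of $U$ are then independent, with means $\sqrt k\,u_i\bar v_j(1-g'(kp_{ij}))$. Write
$$U=\sqrt k\,uv^*-D+Z,\qquad D_{ij}=\sqrt k\,u_i\bar v_j\,g'(kp_{ij}).$$
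From $g'\le1$ and $sg'(s)\le2g(s)$ we obtain
$$\Tr DD^*\le2G=O(N),\qquad|u^*Dv|\le2G/\sqrt k=O(N^{1/4}).$$

The entries of $Z$ are independent, centered and bounded by $2$. Their variances fall short of $1$ by at most $k$ in total, so the mean of $\Tr(ZZ^*)^2$ is $2N^3+O(Nk)$. We use three standard bounds for such matrices.
\begin{itemize}
\item $\|Z\|\le C\sqrt N$, except with probability $Ce^{-N}$ \cite[Corollary 2.3.5]{Tao}.
\item $|u^*Zv|\le N^{1/3}$, except with probability $Ce^{-\delta N^{2/3}}$, by Hoeffding's inequality.
\item A convex $1$-Lipschitz function of the entries deviates from its median by more than $t$ with probability at most $Ce^{-\delta t^2}$ (Talagrand's inequality, \cite[Theorem 2.1.13]{Tao}).
\end{itemize}
The last one shows that the Schatten $4$-norm of $Z$ is $(2N^3)^{1/4}+O(\sqrt N)$, except with probability $Ce^{-N}$. So we may assume that $M=Z-D$ satisfies
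$$\|M\|=O(\sqrt N),\qquad u^*Mv=O(N^{1/3}),\qquad\Tr(MM^*)^2=2N^3+O(N^{11/4}).$$

Since $U-M$ has rank one, interlacing of singular values gives the last two estimates in \eqref{spectrum}. Now decompose $U$ into blocks along $u$, $v$ and their orthogonal complements. The corner entry is $\sqrt k+O(N^{1/3})$, and the other three blocks have norm $O(\sqrt N)$. Hence $\|U\|=\sqrt k+O(N^{1/3})+O(N/\sqrt k)$, which gives the estimate for $\lambda_1$. Finally,
$$\sqrt{\lambda_1}\,\|\hat u-uu^*\hat u\|\le\|U-uu^*U\|\le\|M\|,$$
which proves the last claim.
\end{proof}

We will compare the trace with $h_n$ for a slightly larger degree $n$, chosen so that the fluctuations of $\lambda_1$ cancel. Put
$$d=\lfloor N^2/k\rfloor,\qquad n=k+d,$$
and apply Lemma \ref{spike} with $n$ in place of $k$. As $d=O(\sqrt N)$, the estimates \eqref{spectrum} keep their form. Suppose that they hold. Then $\Tr(UU^*)^k\sim\lambda_1^k$. With $t_i=\lambda_i/\lambda_1=O(N^{-1/2})$ for $i\geq 2$, we have
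$$h_n(UU^*)=\lambda_1^n\sum_{l\le n}h_l(t_2,\dots,t_N).$$
The missing terms, with $l>n$, add up to at most $2^{-n}\prod_{i\ge2}(1-2t_i)^{-1}=o(1)$. Since $\sum\lambda_i=N^2$, it follows that
$$h_n(UU^*)\sim\lambda_1^n\prod_{i\ge2}(1-t_i)^{-1}\sim\lambda_1^n\exp\Big(\frac{N^2}{\lambda_1}-1+\frac1{c^2}\Big).$$
Write $\lambda_1=k(1+\tau)$, so that $\tau=O(N^{-5/12})$. Then
$$d\log\frac{\lambda_1}k+\frac{N^2}{\lambda_1}-\frac{N^2}k=\Big(d-\frac{N^2}k\Big)\tau+O(\sqrt N\tau^2)=o(1).$$
So, uniformly on the event \eqref{spectrum},
$$\Tr(UU^*)^k\sim k^{-d}e^{-N^2/k+1-1/c^2}\,h_n(UU^*).$$
The factor in front of $h_n$ is $e^{-\Ot(\sqrt N)}$. On the other hand $\lambda_1\ge1$, so $\Tr(UU^*)^k\le Nh_n(UU^*)$ always holds. The exceptional event thus contributes at most $Ne^{-N^{0.6}}H_n$ to $Q_k(N)$, which is negligible. We conclude that
$$Q_k(N)\sim k^{-d}e^{-N^2/k+1-1/c^2}H_n .$$

To evaluate $H_n$ we use \eqref{H} and Lemma \ref{average}. First,
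$$\frac{(N+n-1)!^2}{n!}=n!\prod_{i=1}^{N-1}(n+i)^2\sim k!\,k^{d+2N-2}\exp\Big(\frac{N^2}k+\frac5{3c^2}\Big).$$
Second, $nN^{-3/2}=c+1/(cN)+o(1/N)$. By Lemma \ref{profile}, replacing $c$ with this value increases $N\Psi$ by $\mu_2^2/2+o(1)$. It changes $\sqrt N\,\Xi$ and $\Omega_0$ by $o(1)$. Multiplying these estimates gives \eqref{formula} below.

The same comparison locates the eigenvector. The law of $U$ reweighted by $\Tr(UU^*)^k$ has density at most $NH_n/Q_k(N)=e^{\Ot(\sqrt N)}$ with respect to its law under $\PP_n$. By Lemmas \ref{ld} and \ref{spike}, outside an event of $\PP_n$-probability $2e^{-N^{0.6}}$ we have both $(x,y)\notin\mathcal A_\epsilon$ and $\frac1N\sum\big|N|\hat u_i|^2-x_i\big|=O(N^{-1/4})$. Taking $\psi$ to depend only on its first variable completes the proof of the following theorem.

\begin{theorem}\label{moments}
Let $N\to\infty$ with $c=k/N^{3/2}$ in a compact subset of $(0,\infty)$. Then, uniformly,
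\begin{equation}\label{formula}
Q_k(N)\sim k!\,\frac{k^{2N-2}}{(N-1)!^2}\;\Omega(c)\,\exp\big(-N\Psi(c)+\sqrt N\,\Xi(c)\big).
\end{equation}
If moreover $c\to c_0$ and the law of $U$ is reweighted by $\Tr(UU^*)^k$, then the empirical distribution of the numbers $N|\hat u_i|^2$ converges weakly in probability to the law with density $f_{c_0}$.
\end{theorem}

\section{The quotients}

Fix $k$, and put $L:=k^{1/3}$ and $q_N:=Q_k(N)/N!$, with $q_0=0$. Equation \eqref{GV} says that $\sum_Nq_Nz^N=e^z\sum_j\F(2k,j)z^j$. Hence
\begin{equation}\label{invert}
\F(2k,j)\le q_j\qquad\text{and}\qquad\F(2k,j)=\sum_{i=0}^j\frac{(-1)^i}{i!}\,q_{j-i}.
\end{equation}
We have $Q_k(N)\le H_k\le k!\binom{N+k-1}k^2$, because $W\le1$. For $N\le2k$ the binomial coefficient is at most $(3k)^N/N!$. As $9e^3<6^3$, this gives
\begin{equation}\label{crude}
q_N\le k!\,(6L^2/N)^{3N}\qquad(1\le N\le2k).
\end{equation}

Now let $N=bL^2$, with $b$ in a compact subset of $(0,\infty)$, so that $c=b^{-3/2}$. Theorem \ref{moments} and Stirling's formula give
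\begin{equation}\label{q}
q_N\sim\frac{\sqrt b\;\Omega(c)}{(2\pi)^{3/2}}\;k!\,k^{-5/3}\exp\big(L^2\Lambda_0(b)+L\Lambda_1(b)\big),
\end{equation}
where
$$\Lambda_0(b):=b\big(3-3\log b-\Psi(b^{-3/2})\big),\qquad\Lambda_1(b):=\sqrt b\;\Xi(b^{-3/2}).$$
By Lemma \ref{profile},
$$\Lambda_0'(b)=2\log c-\Psi(c)+\tfrac32c\Psi'(c)=2\log\frac c{f_c(0)},$$
and so $\Lambda_0''<0$. Let $\gamma$ be the unique positive solution of
$$f_\gamma(0)=\gamma .$$
Then $\Lambda_0$ is maximal at $\beta:=\gamma^{-2/3}$. Define
$$\alpha:=\Lambda_0(\beta),\qquad\alpha':=\Lambda_1(\beta),\qquad\varsigma:=|\Lambda_0''(\beta)|^{-1/2},\qquad\beta':=\varsigma^2\Lambda_1'(\beta).$$
With $\mu_2$ taken at $c=\gamma$, we have $\alpha=3\beta(1-\gamma^2\mu_2^2/4)$. This is positive, because $\gamma<1$ and $\mu_2<2$.

Take $j=bL^2$, with $b$ in a compact set as before. By \eqref{q}, $q_{j-i}/q_j=e^{-i\Lambda_0'(b)}+o(1)$ for fixed $i$. This ratio is also at most $C^{i+1}$ for all $i\le j$. For $i\le j/2$ that follows from \eqref{q}, and for $i>j/2$ from \eqref{q} and \eqref{crude}. Dominated convergence in \eqref{invert} therefore gives
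\begin{equation}\label{entry}
\F(2k,j)\sim e^{-f_c(0)^2/c^2}\,q_j,\qquad c=k/j^{3/2}.
\end{equation}

It remains to sum over $j\le k+1$. By \eqref{crude}, if $b_0$ is small enough, each term with $j/L^2\notin[b_0,6]$ is at most $k!\,e^{\alpha L^2/2}$. These terms are negligible. For the others, write $j=\beta L^2+tL$. The exponent in \eqref{q} is
$$\alpha L^2+\alpha'L+\frac{\beta'^2-(t-\beta')^2}{2\varsigma^2}+o(1)$$
for bounded $t$. As $\Lambda_0''<0$, it is at most $\alpha L^2+\alpha'L+C-\delta t^2$ throughout. The first factor in \eqref{entry} equals $1/e$ at $c=\gamma$. Evaluating the resulting Riemann sum, we obtain the following theorem.

\begin{theorem}\label{count}
As $k\to\infty$, the number of admissible partitions satisfies
$$T_k\sim C_*\,k!\,k^{-4/3}\exp\big(\alpha k^{2/3}+\alpha'k^{1/3}\big),\qquad C_*=\frac{\varsigma\sqrt\beta\;\Omega(\gamma)}{2\pi e}\,e^{\beta'^2/(2\varsigma^2)} .$$
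Uniformly in $j$,
$$\frac{\F(2k,j)}{T_k}=\frac1{\sqrt{2\pi}\,\varsigma k^{1/3}}\left(\exp\Big(-\frac{(j-\beta k^{2/3}-\beta'k^{1/3})^2}{2\varsigma^2k^{2/3}}\Big)+o(1)\right).$$
When $j/k^{2/3}$ stays in a compact subset of $(0,\infty)$, formulas \eqref{q} and \eqref{entry} give $\F(2k,j)$ up to a factor $1+o(1)$.
\end{theorem}

\subsection{The sizes of the blocks}

For a block $B$ of a partition $\pi$ of $[2k]$, let $B_{\rm odd}$ and $B_{\rm even}$ be its numbers of odd and even elements. Let $\mathcal L_\pi$ be the empirical distribution of the points
$$\frac{|\pi|}k\,(B_{\rm odd},B_{\rm even}),\qquad B\in\pi .$$

Suppose that $N/k^{2/3}\to b\in(0,\infty)$. By \eqref{entry}, the balanced words that use all $N$ letters form a proportion of all balanced words that is bounded away from zero. Each admissible partition with $N$ blocks is the kernel of exactly $N!$ of them. So it is enough to describe almost all balanced words.

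Given a balanced word, let $m_{ij}$ be the number of $t$ with $(i_t,j_t)=(i,j)$. The letter $i$ then occupies $r_i$ odd positions and $r_i'$ even positions. The word is determined by $i_1$ together with, for each letter and each parity, the ordered list of the letters that cyclically follow its occurrences. Thus at most $N\prod r_i!\prod r_j'!/\prod m_{ij}!^2$ balanced words have a given matrix $m$.

Call $m$ \emph{bad} if $(Nr/k,Nr'/k)\in\mathcal A_{2\epsilon}$. Let $W_{\rm bad}$ be the part of the sum \eqref{W} that comes from bad matrices. As in \eqref{H}, the proportion of balanced words with a bad matrix is at most
$$\frac{NH_k}{Q_k(N)}\cdot\frac{\E W_{\rm bad}}{\E W}=e^{O(\sqrt N)}\,\frac{\E W_{\rm bad}}{\E W}.$$
By Lemma \ref{ld}, the event $\mathcal A_\epsilon$ contributes at most $e^{-\delta N}$ to the last quotient. If $(x,y)\notin\mathcal A_\epsilon$ and $m$ is bad, then the Lipschitz property of $\psi$ gives
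$$\sum_i\Big|\frac{r_i}k-\frac{x_i}N\Big|+\sum_j\Big|\frac{r_j'}k-\frac{y_j}N\Big|\ge\delta .$$
For such $(x,y)$, the value $W_{\rm bad}$ is at most the multinomial probability of this deviation. By Hoeffding's inequality and a union bound over subsets of $[N]$, that probability is at most $2^{N+1}e^{-\delta k}$. Since $\E W\ge e^{-CN}$ and $k/N\to\infty$, the proportion of words with a bad matrix tends to zero. This proves the first assertion below, and the second then follows from Theorem \ref{count}.

\begin{theorem}\label{shape}
Let $k\to\infty$ and $j/k^{2/3}\to b\in(0,\infty)$. If $\pi$ is uniform among the admissible partitions of $[2k]$ with $j$ blocks, then $\mathcal L_\pi$ converges weakly in probability to the law with density $f_c(x)f_c(y)$, where $c=b^{-3/2}$. If $\pi$ is uniform among all admissible partitions of $[2k]$, the same holds with $c=\gamma$.
\end{theorem}

\section{Final remarks}

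It was suggested in \cite{GV} that the formula of \cite{LPZ}, expanded as in \eqref{GV}, counts a subfamily of the admissible partitions. This follows from a known identity. By Kavi and Newman \cite[Theorem 14]{KN}, the polynomial proposed for $Q_k(N)$ is $N$ times the number of closed walks of length $2k$ from the root of the $N$-regular tree. A word is a closed walk on the complete bipartite graph $K_{N,N}$, and that tree is its universal cover. So the polynomial counts the words that can be erased completely by removing backtracking steps. Such words are balanced, and the property depends only on the kernel.

Each of these kernels coarsens the kernel of the contour walk of a plane tree with $k$ edges. Their number is therefore at most $4^k$ times the Bell number of $k+1$, which is at most $k!\,(C/\log k)^k$. Comparing with Theorem \ref{count}, we get the following.

\begin{proposition}
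For $k\ge2$, the partitions counted by the formula of \cite{LPZ} form a proportion at most $(C/\log k)^k$ of the admissible partitions, where $C$ is an absolute constant.
\end{proposition}

We end with approximate values of the constants, which play no role in the proofs. One finds $\gamma\approx0.7228$ and
$$f_\gamma(x)\approx0.7228\,\exp(-0.2931x-0.2149x^2),$$
and from these
$$\beta\approx1.2417,\qquad\beta'\approx-0.0804,\qquad\varsigma^2\approx0.2768,\qquad\Omega(\gamma)\approx3.34 .$$
The table compares Theorem \ref{count} with the values computed in \cite{GV}. The location of the peak is already accurate. The total is still off by a factor of about $1.5$, which is not surprising since $k^{1/3}<2.3$ in this range. We have not proved a rate of convergence.

\begin{center}
\begin{tabular}{|c|r|c|c|c|}
\hline
$k$ & $T_k$ & $T_k/$(asymptotic formula) & mean number of blocks & $\beta k^{2/3}+\beta'k^{1/3}$\\
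\hline\hline
5 & 3989 & 1.53 & 3.64 & 3.49\\
8 & 9884676 & 1.49 & 4.91 & 4.81\\
11 & 63831254975 & 1.46 & 6.04 & 5.96\\
\hline
\end{tabular}
\end{center}

\end{document}
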